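# Exact worst-case bounds for the inverse of a positive definite matrix with bounded off-diagonal elements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T=(t_{ij})$ be a real symmetric $n\times n$ matrix with least eigenvalue at least $\lambda>0$ and with $|t_{ij}|\le g_{ij}$ for $i\ne j$. The bounds $g_{ij}$ are arbitrary and the diagonal is otherwise unrestricted. We determine, element by element, the exact worst-case error of approximating $T^{-1}$ by $S=\operatorname{diag}(1/t_{ii})$. Off the diagonal it is the value of an explicit convex program in $n$ variables, and it is approached by rescaled diagonally dominant $M$-matrices. Thus the exponential weighting method of Combes and Thomas, suitably formulated, loses nothing for any pattern of bounds. A similar formula is exact for nonsymmetric matrices with $x^\top Tx\ge\lambda x^\top x$, and holds up to a factor $4$ in $\lambda$ when only $\|T^{-1}\|_2\le1/\lambda$ is assumed. We deduce a necessary and sufficient condition for patterns of bounded spectral norm to be inherited by inverses. We also give bounds with constants free of $n$ for transitive patterns with boundedly many symmetry classes, and apply them to network models with overlapping parameters.

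## 1. Introduction

This paper concerns the inverse of a real $n\times n$ matrix $T=(t_{ij})$ whose off-diagonal elements satisfy

$$|t_{ij}|\le g_{ij},\qquad i\ne j.\tag{1}$$

Here $G=(g_{ij})$ is any symmetric nonnegative matrix with zero diagonal, which we call the *pattern*. Suppose that $T$ is symmetric with least eigenvalue at least $\lambda>0$, and let $S=\operatorname{diag}(1/t_{ii})$. We find the exact supremum of each element of $|T^{-1}-S|$, for every $n$, $G$ and $\lambda$. The same formula gives the worst absolute row sums of $T^{-1}$.

Elementwise approximations of this kind underlie the asymptotic theory of the Bradley–Terry model (Simons and Yao, 1999) and of the $\beta$-model (Yan and Xu, 2013). Yan (2019) treated diagonally dominant matrices with off-diagonal elements in $[m,M]$, $m>0$, and diagonal excess at most $M$. He proved that all elements of $T^{-1}-S$ are $O(M^2/(m^3n^2))$ if $M/m=o(n)$. Hillar, Lin and Wibisono (2012) bounded the row sums of such inverses. These arguments use signs and dominance. Dominance is lost when an observation involves three or more parameters, as in the three-way panels of Czarnowske and Stammann (2025), who needed a new approximation of the inverse Hessian.

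A second line of work asks which patterns pass from a well-conditioned matrix to its inverse. Band matrices have exponentially decaying inverses (Demko, Moss and Smith, 1984). Polynomial and certain subexponential rates of decay are preserved (Jaffard, 1990; Gröchenig and Leinert, 2006; Shin and Sun, 2019). These theorems concern particular patterns on lattices or on graphs of polynomial growth.

Our upper bounds start from conjugation by an exponential weight, an idea due to Combes and Thomas (1973) and Agmon (1982); see Davies (1993) for graphs. It is known to give the correct exponential rate for certain Schrödinger ground states (Carmona and Simon, 1981). Our main result, Theorem 1, is an exact converse valid for every pattern: *the best weight determines a matrix that attains the bound.* The construction uses the classical ground state representation. We know of no earlier identity of this kind. By contrast, computing the exact range of an element of the inverse of an interval matrix is NP-hard (Coxson, 1999).

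Section 2 proves the identity and characterizes the inherited patterns. Section 3 gives explicit bounds for patterns that have few distinct values and satisfy a convolution inequality. Section 4 applies them to network models, and Section 5 discusses optimality.

## 2. The exact bound on the approximation error

Absolute values and the sign $\le$ are applied elementwise, and $\succeq$ is the positive semidefinite order. We write $\|\cdot\|_2$ for the Euclidean and spectral norms, and $\|\cdot\|_\infty$ for the maximum norm of a vector and the largest absolute row sum of a matrix. The coordinate vectors are $e_i$. For $f\in\mathbb R^n$, put $e^f=\operatorname{diag}(e^{f_i})$.

Among the matrices satisfying (1), we consider three nested classes:

$$\mathcal P_\lambda=\{T=T^\top\succeq\lambda I\}\ \subset\ \mathcal A_\lambda=\{T+T^\top\succeq2\lambda I\}\ \subset\ \mathcal I_\lambda=\{\|T^{-1}\|_2\le1/\lambda\}.$$

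For a class $\mathcal C$ and nonnegative vectors $p,q$, let

$$E(\mathcal C;p,q)=\sup\{|x^\top T^{-1}y|:\ T\in\mathcal C,\ |x|\le p,\ |y|\le q\}.$$

The choice $(p,q)=(e_i,e_j)$ gives the worst $(i,j)$ element, and $(e_i,\mathbf 1)$ gives the worst $i$th absolute row sum. Define

$$r_f=e^{-f}p+e^fq,\qquad (K_f)_{ij}=g_{ij}\{\cosh(f_i-f_j)-1\},\qquad (L_f)_{ij}=g_{ij}|\sinh(f_i-f_j)|,$$

and

$$\Phi_\lambda(p,q)=\inf_{\|K_f\|_2<\lambda}\tfrac14\,r_f^\top(\lambda I-K_f)^{-1}r_f,\qquad
\Psi_\lambda(p,q)=\inf_{\|L_f\|_2<\lambda}\tfrac14\,r_f^\top(\lambda I-L_f)^{-1}r_f.$$

Both are convex programs in $f$. Indeed, the elements of $r_f$ and $K_f$ are nonnegative and convex in $f$. The norm $\|K_f\|_2$ is the maximum of $h^\top K_fh$ over nonnegative unit vectors $h$, and the objective is the maximum of $r_f^\top h-h^\top(\lambda I-K_f)h$ over $h\ge0$. The same applies to $L_f$.

**Theorem 1.** *Let $G$ be any pattern, let $\lambda>0$, and let $p,q\ge0$.*

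*(a) $E(\mathcal P_\lambda;p,q)=\Phi_\lambda(p,q)$. This is also the supremum of $p^\top T^{-1}q$ over the matrices*

$$t_{ij}=-g_{ij}\quad(i\ne j),\qquad t_{ii}=\lambda+\sum_jg_{ij}h_j/h_i,\qquad h\in(0,\infty)^n.\tag{2}$$

*(b) $E(\mathcal A_\lambda;p,q)=\Psi_\lambda(p,q)$.*

*(c) $\Psi_\lambda(p,q)\le E(\mathcal I_\lambda;p,q)\le\Psi_{\lambda/4}(p,q)$.*

*(d) With $\alpha_i=\sum_jg_{ij}^2$,*

$$\sup_{T\in\mathcal P_\lambda}|(T^{-1}-S)_{ij}|=
\begin{cases}\Phi_\lambda(e_i,e_j),&i\ne j,\\[1mm]
\displaystyle\sup_{z>0}\frac{\alpha_iz}{\lambda(\lambda+z)(\alpha_i+\lambda z+z^2)},&i=j.\end{cases}$$

*The value for $i=j$ is at most $\alpha_i/\lambda^3$.*

**Proof.** We prove (a) and (b) together. In case (a), put $\psi(s)=\cosh s-1$ and $N_f=K_f$. In case (b), put $\psi(s)=|\sinh s|$ and $N_f=L_f$. On the open set $U=\{f:\|N_f\|_2<\lambda\}$, which contains $0$, define

$$A_f=\lambda I-N_f,\qquad F(f)=\tfrac14r_f^\top A_f^{-1}r_f.$$

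The Neumann series gives $A_f^{-1}\ge I/\lambda$ elementwise. Hence

$$F(f)\ge\frac{\|r_f\|_2^2}{4\lambda}\ge\frac{\|e^{-f}p\|_2\,\|e^fq\|_2}{2\lambda}.\tag{3}$$

*Step 1: every weight gives an upper bound.* Let $T$ belong to the class in question. Take $f\in U$, $|x|\le p$ and $|y|\le q$, and put $w=e^fT^{-1}y$. Then

$$w^\top e^fy=w^\top e^fTe^{-f}w=w^\top Tw+\sum_{i<j}\big\{t_{ij}(e^{f_i-f_j}-1)+t_{ji}(e^{f_j-f_i}-1)\big\}w_iw_j.$$

The expression in braces has absolute value at most $2g_{ij}\psi(f_i-f_j)$. In case (a) this follows from $t_{ij}=t_{ji}$. In case (b) it follows from $|e^s-1|+|e^{-s}-1|=2|\sinh s|$. Since $w^\top Tw\ge\lambda\|w\|_2^2$, we obtain

$$|w|^\top A_f|w|\le(e^fq)^\top|w|.$$

Therefore

$$|x^\top T^{-1}y|\le(e^{-f}p)^\top|w|\le r_f^\top|w|-|w|^\top A_f|w|\le F(f),$$

where the last inequality comes from completing the square.

*Step 2: a best weight exists when $p$ and $q$ are strictly positive.* By (3), the sublevel sets of $F$ are bounded. The matrix $N_f$ has a nonnegative unit eigenvector $v$ with eigenvalue $\|N_f\|_2$. It satisfies $v^\top r_f\ge\min_i(r_f)_i\ge2\min_i\sqrt{p_iq_i}$, so

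$$F(f)\ge\frac{\min_ip_iq_i}{\lambda-\|N_f\|_2}.$$

Thus the sublevel sets are compact subsets of $U$, and $F$ has a minimizer $f$. Put $h=\frac12A_f^{-1}r_f$. This vector is strictly positive, and

$$\lambda h_i-\sum_jg_{ij}\psi(f_i-f_j)h_j=\tfrac12(e^{f_i}q_i+e^{-f_i}p_i).\tag{4}$$

*Step 3: the first-order condition.* The function $F$ depends smoothly on the pair $(r_f,N_f)$, with differential $h^\top dr+h^\top(dN)h$. In case (a), setting $\partial F/\partial f_i=0$ and dividing by $2h_i$ gives

$$-\sum_jg_{ij}c_{ij}h_j=\tfrac12(e^{f_i}q_i-e^{-f_i}p_i),\tag{5}$$

with $c_{ij}=\sinh(f_i-f_j)$.

In case (b), let $\Sigma$ be the set of skew-symmetric matrices $\sigma$ such that $|\sigma_{ij}|\le1$, and $\sigma_{ij}=\operatorname{sign}(f_i-f_j)$ whenever $f_i\ne f_j$. The one-sided derivative of $F$ in a direction $\xi$ is $\max_{\sigma\in\Sigma}\zeta(\sigma)^\top\xi$, where

$$\zeta_i(\sigma)=h_i\Big\{e^{f_i}q_i-e^{-f_i}p_i+2\sum_jg_{ij}\sigma_{ij}\cosh(f_i-f_j)h_j\Big\}.$$

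This derivative is nonnegative for every $\xi$. By separation, the compact convex set $\zeta(\Sigma)$ contains $0$. Hence (5) holds with $c_{ij}=\sigma_{ij}\cosh(f_i-f_j)$ for some $\sigma\in\Sigma$.

In both cases $c_{ij}=-c_{ji}$. Multiplying (5) by $h_i$ and summing over $i$ therefore gives

$$p^\top e^{-f}h=q^\top e^fh=\tfrac12r_f^\top h=F(f).\tag{6}$$

*Step 4: the extremal matrix.* Adding (4) and (5), we get

$$\lambda h_i-\sum_jg_{ij}\{\psi(f_i-f_j)+c_{ij}\}h_j=e^{f_i}q_i.\tag{7}$$

In case (a), the expression in braces is $e^{f_i-f_j}-1$. Define $T$ by (2). It belongs to $\mathcal P_\lambda$ because

$$u^\top(T-\lambda I)u=\sum_{i<j}g_{ij}h_ih_j\Big(\frac{u_i}{h_i}-\frac{u_j}{h_j}\Big)^2\ge0.$$

In case (b), the expression in braces is $\sigma_{ij}e^{f_i-f_j}$. Define $t_{ii}=\lambda$ and $t_{ij}=-\sigma_{ij}g_{ij}$ for $i\neq j$. Then $T+T^\top=2\lambda I$, so $T\in\mathcal A_\lambda$.

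In either case, (7) says that $Te^{-f}h=q$. By (6), $p^\top T^{-1}q=F(f)$. Together with Step 1, this proves (a) and (b) for strictly positive $p,q$.

For general $p,q$, apply the construction to $p+\delta\mathbf 1$ and $q+\delta\mathbf 1$, and call the resulting matrix $T_\delta$. The function $F$ is nondecreasing in $p$ and $q$, and $\|T_\delta^{-1}\|_2\le1/\lambda$. So the infimum for $(p,q)$ is at most

$$(p+\delta\mathbf 1)^\top T_\delta^{-1}(q+\delta\mathbf 1)=p^\top T_\delta^{-1}q+O(\delta).$$

Letting $\delta\to0$ proves (a) and (b).

*Step 5: proof of (c).* The lower bound follows from (b). Let $T\in\mathcal I_\lambda$ and suppose that $\|L_f\|_2\le\lambda/4$. Since $|e^s-1|\le2|\sinh s|$, we have $\|e^fTe^{-f}-T\|_2\le\lambda/2$. Thus $\|e^fT^{-1}e^{-f}\|_2\le2/\lambda$, and

$$E(\mathcal I_\lambda;p,q)\le\frac2\lambda\|e^{-f}p\|_2\,\|e^fq\|_2\qquad\text{whenever }\|L_f\|_2\le\lambda/4.\tag{8}$$

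The upper bound now follows from (3) with $\lambda/4$ in place of $\lambda$.

*Step 6: proof of (d).* The case $i\ne j$ is contained in (a). For $i=j$, let $a$ be the $i$th column of $T$ without its diagonal element, and let $B$ be $T$ without row and column $i$. Write $t_{ii}=\lambda+z$. Then

$$(T^{-1}-S)_{ii}=\frac1{\lambda+z-a^\top B^{-1}a}-\frac1{\lambda+z}\ge0.$$

If $z=0$ or $\alpha_i=0$, then $a=0$ and the error vanishes. Otherwise $T\succeq\lambda I$ gives $B\succeq\lambda I+aa^\top/z$, and so

$$a^\top B^{-1}a\le\frac{\|a\|_2^2\,z}{\|a\|_2^2+\lambda z}\le\frac{\alpha_iz}{\alpha_i+\lambda z}.$$

Substitution gives the stated function of $z$. Equality holds for $a=(g_{ij})_{j\neq i}$ and $B=(\lambda+\alpha_i/z)I$, which define a member of $\mathcal P_\lambda$. The last assertion holds because the denominator in (d) is at least $\lambda^3z$. ∎

If $T$ is given by (2) and $H=\operatorname{diag}(h)$, then $HTH$ is a diagonally dominant $M$-matrix. Up to scaling, diagonally dominant matrices are therefore the worst positive definite matrices.

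Ostrowski's (1937) comparison theorem bounds $|T^{-1}|$ by replacing each off-diagonal $t_{ij}$ with $-|t_{ij}|$, provided that the result is a nonsingular $M$-matrix. Part (a), with $g_{ij}=|t_{ij}|$, is a substitute valid for every symmetric positive definite $T$. It keeps the least eigenvalue fixed and lets the diagonal depend on $p$ and $q$.

We next characterize the bounds that hold uniformly in $n$. The result also shows that leaving the diagonal unrestricted has little effect. Put

$$W_\varepsilon(p,q)=\inf\{\|e^{-f}p\|_2\,\|e^fq\|_2:\ \|K_f\|_2<\varepsilon\}.$$

Let $\mathcal M_\lambda$ consist of the members of $\mathcal P_\lambda$ with nonpositive off-diagonal elements and diagonal elements at most $3$.

**Corollary 1.** *If $\|G\|_2\le1$ and $0<\lambda\le1$, then*

$$\frac{W_{2\lambda}(p,q)}{4\lambda}\le E(\mathcal M_\lambda;p,q)\le E(\mathcal I_\lambda;p,q)\le\frac2\lambda W_{\lambda^2/64}(p,q).\tag{9}$$

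*Consequently, the following hold for any family of such patterns, of any sizes. All constants are uniform over the family, and $\mathcal I_\lambda$ may be replaced by $\mathcal M_\lambda$.*

*(i) The following two conditions are equivalent.*

- *For each $\lambda\in(0,1]$ there is $C_\lambda$ with $|(T^{-1})_{ij}|\le C_\lambda g_{ij}$ for all $T\in\mathcal I_\lambda$ and $i\ne j$.*
- *For each $\varepsilon>0$ there is $C'_\varepsilon$ with $W_\varepsilon(e_i,e_j)\le C'_\varepsilon g_{ij}$ for all $i\ne j$.*

*(ii) Fix $\Delta$, and let each $G$ be $1/\Delta$ times the adjacency matrix of a connected graph with degrees at most $\Delta$. Then $\|T^{-1}\|_\infty$ is bounded on $\mathcal I_\lambda$ for each $\lambda\in(0,1]$ if and only if $\max_i\sum_je^{-\varepsilon\operatorname{dist}(i,j)}$ is bounded for each $\varepsilon>0$.*

**Proof.** By Theorem 1(a) and (3), the supremum of $p^\top T^{-1}q$ over the matrices (2), with $2\lambda$ in place of $\lambda$, is at least $W_{2\lambda}(p,q)/(4\lambda)$. Such a matrix satisfies both $T\succeq\operatorname{diag}(t_{ii})-I$ and $T\succeq2\lambda I$. Put $b=1+2\lambda\le3$. Averaging these two inequalities with weights $\lambda/b$ and $1-\lambda/b$ gives

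$$T\succeq\lambda\operatorname{diag}(1+t_{ii}/b).$$

Let $D=\operatorname{diag}\{(1+t_{ii}/b)^{-1/2}\}$. Then $DTD\in\mathcal M_\lambda$. Its inverse is nonnegative, so $T^{-1}=D(DTD)^{-1}D\le(DTD)^{-1}$. This proves the first inequality in (9).

For the last inequality, write $\psi=\cosh s-1$. Then

$$|\sinh s|\le\psi+\sqrt{2\psi}\le(1+4/\lambda)\psi+\lambda/8.$$

Hence $\|K_f\|_2<\lambda^2/64$ implies $\|L_f\|_2<\lambda/4$, and (8) applies.

Part (i) is (9) with $(p,q)=(e_i,e_j)$. For (ii), take $(p,q)=(e_i,\mathbf 1)$. If $\|K_f\|_2<\varepsilon$, then $|f_k-f_l|\le\sqrt{2\Delta\varepsilon}$ along each edge $kl$, so

$$W_\varepsilon(e_i,\mathbf 1)^2\ge\sum_je^{-2\sqrt{2\Delta\varepsilon}\operatorname{dist}(i,j)}.$$

Conversely, $f=-\eta\operatorname{dist}(i,\cdot)$ is admissible when $\cosh\eta-1<\varepsilon$. It gives $W_\varepsilon(e_i,\mathbf 1)^2\le\sum_je^{-2\eta\operatorname{dist}(i,j)}$. ∎

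Sufficiency in (ii) also follows from the classical exponential decay of inverses of band matrices. Necessity is where Theorem 1 is used.

## 3. An explicit bound for patterns with few values

We now construct good weights for a class of patterns that includes those of statistical designs. Let $\Gamma=(\gamma_{ij})$ be a symmetric matrix such that, for all $i,j$,

$$0<\gamma_{ij}\le\gamma_{ii}=1,\qquad\sum_k\gamma_{ik}\le c,\qquad\sum_k\gamma_{ik}\gamma_{kj}\le c\,\gamma_{ij}.\tag{10}$$

Let $\ell_{ij}$ be the number of distinct values in row $i$ of $\Gamma$ that exceed $\gamma_{ij}$. In the setting of Yan (2019), $\gamma_{ij}=1/n$ and $\ell_{ij}=1$ for $i\ne j$, and one may take $c=3$.

**Theorem 2.** *Assume (10). Let $T$ be any real matrix with $|t_{ij}|\le M\gamma_{ij}$ for $i\ne j$ and $\|T^{-1}\|_2\le1/\lambda$. Put $\Lambda=\max\{1,12cM/\lambda\}$. Then, for all $i,j$,*

$$|(T^{-1})_{ij}|\le\frac2\lambda\,\Lambda^{\ell_{ij}+\ell_{ji}}\,\gamma_{ij}.$$

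**Proof.** Take $g_{ab}=M\gamma_{ab}$ for $a\ne b$, and put $\tau=\log\Lambda$. For each $i$, let $0=s_0<s_1<\cdots$ be the distinct values of the function $\rho_i(a)=-\frac12\log\gamma_{ia}$. We shorten each gap between consecutive values by $\tau$, closing the gaps that are shorter than $\tau$:

$$\varphi_i(a)=\sum_{l=1}^{t}(s_l-s_{l-1}-\tau)_+\qquad\text{if }\rho_i(a)=s_t.$$

Then $\varphi_i(i)=0$ and $\varphi_i(j)\ge\rho_i(j)-\ell_{ij}\tau$. Moreover, a nonzero difference $\varphi_i(a)-\varphi_i(b)$ has the sign of $\rho_i(a)-\rho_i(b)$, and its absolute value is smaller by at least $\tau$.

Fix $i,j$ and take $f=\varphi_j-\varphi_i$. For indices $a,b$, write $f_a-f_b=\alpha+\beta$, where

$$\alpha=\varphi_j(a)-\varphi_j(b),\qquad\beta=\varphi_i(b)-\varphi_i(a).$$

Let $A$ and $B$ be the corresponding differences of $\rho_j$ and $\rho_i$. Suppose that $f_a\ne f_b$. If $\alpha\beta>0$, then $|\alpha+\beta|\le|A+B|-\tau$. Otherwise

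$$|\alpha+\beta|\le\max(|\alpha|,|\beta|)\le\max(|A|,|B|)-\tau.$$

It follows that, for all $a,b$,

$$2|\sinh(f_a-f_b)|\le\Lambda^{-1}\sum_\pm\big(e^{\pm A}+e^{\pm B}+e^{\pm(A+B)}\big).\tag{11}$$

Each of the six terms has the form $\sqrt{u_bv_a/(u_av_b)}$, where $u$ and $v$ are chosen from $\mathbf 1$ and columns $i$ and $j$ of $\Gamma$. By (10), $\Gamma u\le cu$ and $\Gamma v\le cv$. Set

$$Q_{ab}=\gamma_{ab}\sqrt{\frac{u_bv_a}{u_av_b}},\qquad z_a=\sqrt{u_av_a}.$$

Then $Qz\le cz$ and $Q^\top z\le cz$, so Schur's test gives $\|Q\|_2\le c$. By (11), $\|L_f\|_2\le3cM/\Lambda\le\lambda/4$. Finally, (8) yields

$$|(T^{-1})_{ij}|\le\frac2\lambda e^{-\varphi_j(i)-\varphi_i(j)}\le\frac2\lambda\Lambda^{\ell_{ij}+\ell_{ji}}\gamma_{ij}.\qquad∎$$

Symmetry alone supplies condition (10). Suppose that a group acts transitively on $\{1,\dots,n\}$ with $r$ orbits on ordered pairs. Let $v_{ij}$ be the number of indices $k$ for which $(i,k)$ lies in the orbit of $(i,j)$.

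**Corollary 2.** *The matrix $\gamma_{ij}=1/v_{ij}$ satisfies (10) with $c=r^2$. If $G$ is invariant under the group and $\|G\|_\infty\le M$, then every $T\in\mathcal I_\lambda$ satisfies*

$$|(T^{-1})_{ij}|\le\frac C{\lambda v_{ij}},\qquad\|T^{-1}\|_\infty\le\frac{rC}\lambda,\qquad C=2\max\{1,12r^2M/\lambda\}^{2(r-1)}.$$

**Proof.** The orbit of $(i,j)$ has $nv_{ij}$ elements, so $v_{ij}=v_{ji}$. Every row of $\Gamma$ sums to $r$. The matrix $\Gamma^2$ is constant on orbits and has row sums $r^2$, whence $v_{ij}(\Gamma^2)_{ij}\le r^2$. In the same way, $v_{ij}g_{ij}\le M$. Now apply Theorem 2 with $\ell_{ij}\le r-1$. ∎

Only the pattern is assumed to be invariant; $T$ itself may be irregular. For instance, $r\le2^k$ for the cells of a $k$-way table of any shape. Also $r\le s+1$ for the $s$-subsets of any finite set, and for the $s$-dimensional subspaces of any finite vector space.

## 4. Network models with overlapping parameters

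Fix integers $1\le s<k$ and a set of $N$ nodes. Attach a parameter $\beta_a$ to each $s$-subset $a$. For the $k$-subsets $e$, observe independent Bernoulli variables $Y_e$ with

$$P(Y_e=1)=\pi\Big(\sum_{a\subset e}\beta_a\Big),\qquad\pi(x)=\frac1{1+\exp(-x)}.$$

For $s=1$ this is the $\beta$-model for graphs or hypergraphs; see Chatterjee, Diaconis and Sly (2011), Yan and Xu (2013), and Nandy and Bhattacharya (2024). The case $(s,k)=(2,3)$ is a symmetric analogue of the three-way fixed effects model.

The information matrix has elements

$$t_{ab}=\sum_{e\supset a\cup b}w_e,\qquad w_e=\operatorname{Var}Y_e.$$

Row $a$ sums to $\binom kst_{aa}$, so $T$ is diagonally dominant only when $(s,k)=(1,2)$.

**Theorem 3.** *Suppose that $0<m\le w_e\le M$ for all $e$. There is a constant $C$, depending only on $s$ and $k$, such that for $N\ge C$ and $d=|a\setminus b|$,*

$$|(T^{-1})_{ab}|\le\frac{C(M/m)^{2d}}{mN^{k-s+d}},\qquad0\le(T^{-1}-S)_{aa}\le\frac{CM^2}{m^3N^{k-s+1}}.$$

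**Proof.** If all $w_e$ are replaced by $1$ and $N\ge k+s$, the eigenvalues of $T$ are $\binom{k-j}{s-j}\binom{N-s-j}{k-s}$ for $0\le j\le s$ (Wilson, 1982). Since $u^\top Tu=\sum_ew_e(\sum_{a\subset e}u_a)^2$, we have $T\succeq\lambda I$ with $\lambda=m\binom{N-2s}{k-s}$.

Under permutations of the nodes, $v_{ab}=\binom sd\binom{N-s}d$. This is of order $N^d$ and, for large $N$, increases strictly with $d$. So $\gamma_{ab}=1/v_{ab}$ satisfies (10) by Corollary 2, with $\ell_{ab}=d$. Also

$$t_{ab}\le MN^{k-s-d}\le2^sMN^{k-s}\gamma_{ab}.$$

Theorem 2 gives the first bound. The second follows from Theorem 1(d), because $\sum_{b\ne a}t_{ab}^2=O(M^2N^{2(k-s)-1})$. ∎

For $(s,k)=(1,2)$ this is the order found by Yan (2019). For $s\ge2$, the extra factor $1/N$ gained at each step of $d$ is what keeps the row sums under control.

**Corollary 3.** *Let $N\to\infty$ with $M/m$ bounded, and suppose that $\nu=mN^{k-s}$ satisfies $\nu/\log N\to\infty$. Then the maximum likelihood estimate $\hat\beta$ exists with probability tending to one. Moreover, for any sequence of $s$-subsets $a$,*

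$$\|\hat\beta-\beta\|_\infty=O_p\big(\sqrt{\log N/\nu}\big),\qquad\sqrt{t_{aa}}\,(\hat\beta_a-\beta_a)\xrightarrow{d}\mathcal N(0,1).$$

**Proof.** Put $\xi_a=\sum_{e\supset a}(Y_e-\mathbb EY_e)$ and $Z=T^{-1}\xi$, so that $\operatorname{Cov}\xi=T$. In terms of $\delta=\hat\beta-\beta$, the likelihood equations read

$$\delta=Z-T^{-1}R(\delta),$$

where $R$ is the Taylor remainder. We have $|\pi''|\le\pi'$ and $\pi'(x+y)\le\exp(|y|)\pi'(x)$. Hence $|R_a(\delta)|\le C\sum_bt_{ab}\delta_b^2$ when $\|\delta\|_\infty\le1$, and so

$$|(T^{-1}R(\delta))_a|\le\sum_bJ_{ab}\delta_b^2,\qquad J=C|T^{-1}|T.\tag{12}$$

By Theorem 3, $\|T^{-1}\|_\infty=O(1/\nu)$, and therefore $\|J\|_\infty=O(1)$.

Bernstein's inequality gives $\|Z\|_\infty\le\eta:=C'\sqrt{\log N/\nu}$ on an event $\Omega$ whose probability tends to one. On $\Omega$, for large $N$, the map $\delta\mapsto Z-T^{-1}R(\delta)$ sends the cube $\|\delta\|_\infty\le2\eta$ into itself. By Brouwer's theorem it has a fixed point. This point gives the unique maximum of the strictly concave log-likelihood, which proves the first two assertions.

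Let $\omega=\max_a(\mathbb E\,\delta_a^21_\Omega)^{1/2}$. By (12) and Minkowski's inequality,

$$\omega\le\max_a\{(T^{-1})_{aa}\}^{1/2}+2\eta\|J\|_\infty\,\omega,$$

so $\omega=O(\nu^{-1/2})$. Using (12) again gives $\mathbb E|\delta_a-Z_a|1_\Omega=O(1/\nu)$. Furthermore,

$$\operatorname{Var}(Z_a-\xi_a/t_{aa})=(T^{-1}-S)_{aa}=O\big(1/(N\nu)\big).$$

Since $t_{aa}$ is of order $\nu$, we conclude that $\sqrt{t_{aa}}\,\delta_a=\xi_a/\sqrt{t_{aa}}+o_p(1)$. Lindeberg's theorem completes the proof. ∎

## 5. Discussion

We first evaluate Theorem 1 for the constant pattern $g_{ij}=M$, $i\ne j$, with $n\ge3$ and $(p,q)=(e_1,e_2)$. By convexity and symmetry, we may take $f=(x,-x,0,\dots,0)$. Taking the Schur complement onto the first two coordinates gives

$$\Phi_\lambda(e_1,e_2)=\Big[2\max_x\,e^{2x}\Big\{\lambda-M(\cosh2x-1)-\frac{2(n-2)M^2}\lambda(\cosh x-1)^2\Big\}\Big]^{-1}.$$

A symmetric diagonally dominant matrix with positive diagonal and off-diagonal elements in $[m,M]$ lies in $\mathcal P_{(n-2)m}$, because $u^\top Tu\ge m\sum_{i<j}(u_i+u_j)^2$. Take $\lambda=(n-2)m$, fix $m$ and $M$, and put $z=e^{2x}\ge1$. The expression in braces is then $nm-\frac12(M+M^2/m)z+O(\sqrt z)$. By Theorem 1(d), the diagonal errors are at most $(n-1)M^2/\lambda^3$. Hence

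$$\sup_{T\in\mathcal P_{(n-2)m}}\ \max_{i,j}|(T^{-1}-S)_{ij}|\sim\frac{M(M+m)}{m^3n^2}\qquad(n\to\infty).$$

This is asymptotically twice the bound in Theorem 1 of Yan (2019). So his order $M^2/(m^3n^2)$ remains valid, and is optimal, when positivity and dominance are replaced by the eigenvalue bound that they imply. We make no claim that it is optimal in his smaller class.

A second example shows that the exponent in Theorem 2 cannot be lowered, even for positive definite matrices. Index the matrix by $\{1,\dots,N\}^k$ and put $\gamma_{ab}=N^{-d}$, where $d$ is the Hamming distance between $a$ and $b$. Then (10) holds with $c=3^k$, and $\ell_{ab}=d$.

Let $B$ be the symmetric $N\times N$ matrix with elements $1/N$ between $\{1,2\}$ and $\{3,\dots,N\}$, and zeros elsewhere. Let $B_l$ denote $B$ acting on the $l$th coordinate, and set

$$T=2\lambda I-M\sum_{l=1}^kB_l.$$

Since $\|B\|_2\le\sqrt{2/N}$, we have $T\succeq\lambda I$ for large $N$, and the Neumann series for $T^{-1}$ converges with nonnegative terms. Let $a=(1,\dots,1)$, and obtain $b$ by changing $d$ of these coordinates to $2$. The term of order $2d$ gives

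$$(T^{-1})_{ab}\ge\frac1{2\lambda}\Big(\frac M{2\lambda}\Big)^{2d}\Big(\frac{N-2}{N^2}\Big)^d.$$

This has the same powers of $M/\lambda$ and of $N$ as the bound in Theorem 2.

Two questions remain open. For general invertible matrices, Theorem 1(c) locates the worst case only up to a factor $4$ in $\lambda$. Also, the extremal matrices use the freedom to choose the signs of the $t_{ij}$, and we do not know an exact formula for a general pattern when these signs are prescribed.
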